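# A Second-Moment Proof of the Optimality of Cross-Validation for Multivariate Gamma Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni and Rombouts (2007) state that least squares cross-validation is almost surely asymptotically optimal for the product gamma kernel estimator, among bandwidths of order $n^{-2/(d+4)}$. We give a short proof that uses only second moments. The criterion is analytic in the bandwidth, so up to a negligible error it lies in a space of U-statistics of dimension $O((\log n)^d)$. One variance bound and Doob's inequality then suffice. The proof applies to independent observations from any square integrable density on the positive orthant. It needs neither the cardinality condition nor the integral condition of the original theorem. We also prove the expansion of the mean integrated squared error for twice differentiable, square integrable densities for which the integrals in the expansion are finite.

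*Key words and phrases.* Gamma kernel, least squares cross-validation, asymptotic optimality, U-statistics, reverse martingale.

## 1 Introduction

The gamma kernel estimator of Chen (2000) is a standard remedy for boundary bias with nonnegative data; see Ouimet (2026) for recent results and references. Bouezmarni and Rombouts (2007), henceforth BR, study its $d$-dimensional product version. Their analysis culminates in their Theorem 4: among bandwidths of order $n^{-2/(d+4)}$, least squares cross-validation (LSCV) asymptotically attains the smallest mean integrated squared error (MISE). We take this as their main theorem.

The LSCV method is due to Rudemo (1982) and Bowman (1984). Hall (1983) and Stone (1984) prove its optimality for convolution kernels, and Marron (1987) treats delta sequence estimators. The proofs known to us all need much more than a variance. Marron and Härdle (1986) bound cumulants of every order, and Nolan and Pollard (1987) develop chaining for U-processes. Dalelane (2005) expands the kernels in a wavelet basis and applies exponential inequalities to each term. Lerasle, Magalhães, and Reynaud-Bouret (2015) use a sharp exponential inequality for degenerate U-statistics. Their result concerns bounded densities and finitely many symmetric kernels of height $O(n)$. The gamma kernel is asymmetric, and its height here is of order $n^{2d/(d+4)}$.

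BR follow the cumulant route and compare both LSCV and MISE with the integrated squared error. This takes three applications of Bernstein's inequality, two cumulant expansions, a condition on multiple integrals of the density, and a union bound over polynomially many bandwidths.

This paper replaces all of these by one observation. Because the kernel is analytic in the bandwidth, only $O((\log n)^d)$ U-statistics matter, and so few can be controlled by their variances. The resulting proof covers every square integrable density and the whole continuum of bandwidths of the stated order.

The ingredients have precedents. Comparing differences of the criterion, and separating its linear and quadratic parts, go back at least to Stone (1984). Nolan and Pollard (1987) use reverse martingale arguments in this problem. The idea of avoiding chaining through a linear expansion of the kernels is in Dalelane (2005), which is the closest work in method. The approximation of analytic families in polylogarithmic dimension is classical (Kolmogorov and Tikhomirov, 1959), and the orthonormal basis argument in Lemma 3 is standard in model selection (Massart, 2007). Our contribution is to combine these so that second moments suffice, and to give the operator bounds that make the variance calculation short.

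Section 2 defines the estimator and lists three properties of its kernel. Section 3 gives the MISE expansion, which explains the range of bandwidths but is not used afterwards. Section 4 states the main theorem, and Section 5 concludes. All proofs are in the Appendix.

## 2 Nonparametric estimator

Let $X_1,X_2,\dots$ be independent with common density $f$ on $(0,\infty)^d$. For $b,x,t>0$, the gamma kernel is

$$\kappa_b(x,t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)}.$$

For a vector of bandwidths $b=(b_1,\dots,b_d)$, put $p_b=b_1\cdots b_d$ and

$$k_b(x,t)=\prod_{j=1}^d\kappa_{b_j}(x_j,t_j),\qquad \hat f_b(x)=\frac1n\sum_{i=1}^n k_b(x,X_i).$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2((0,\infty)^d)$, and $MISE_b=E\|\hat f_b-f\|^2$. **We assume throughout that $f\in L^2$.** Nothing is lost by this: $\hat f_b$ always belongs to $L^2$, so otherwise the MISE is infinite for every $b$. The notation $u\lesssim v$ means $u\le Cv$, where $C$ depends only on $d$, $f$ and the constants $\alpha_1,\alpha_2$ of Section 4.

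Define

$$K_bu(x)=\int k_b(x,t)u(t)\,dt,\qquad K_b^*u(t)=\int k_b(x,t)u(x)\,dx,$$

$$A_b(s,t)=\int k_b(x,s)k_b(x,t)\,dx,\qquad \tau_b=EA_b(X_1,X_1),\qquad \beta_b=\|f-K_bf\|.$$

The decomposition into squared bias and variance reads

$$MISE_b=\beta_b^2+\frac{\tau_b-\|K_bf\|^2}{n}. \tag{1}$$

**Proposition 1. Properties of the kernel**

*(i) We have $\int k_b(x,t)\,dt=1$ and $\int k_b(x,t)\,dx\le1$. Hence $K_b$ and $K_b^*$ are contractions of $L^2$ and of $L^\infty$.*

*(ii) For integers $r\ge1$, the kernel of the iterate $K_b^r$ is $\lesssim r^{-1/2}p_b^{-1}$. Hence*

$$\|K_b^ru\|_\infty\lesssim r^{-1/4}p_b^{-1/2}\|u\|,\qquad \|K_b^*u\|_\infty\lesssim p_b^{-1/2}\|u\|.$$

*(iii) For $b\in(0,1]^d$, we have $\tau_b\gtrsim p_b^{-1/2}$.*

The iterates with $r>1$ serve only to accommodate unbounded densities.

## 3 Convergence properties

The next result is the expansion in Theorem 1 of BR, with the finiteness of its terms made explicit. Put

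$$B_j(x)=\frac{\partial f}{\partial x_j}+\frac{x_j}{2}\frac{\partial^2f}{\partial x_j^2},\qquad V(x)=(2\sqrt\pi)^{-d}f(x)\prod_{j=1}^dx_j^{-1/2}.$$

**Theorem 1. Mean integrated squared error**

*Let $f\in L^2$ be twice differentiable on $(0,\infty)^d$, with $B_1,\dots,B_d\in L^2$ and $\int V<\infty$. Then, as $b\to0$, uniformly in $n$,*

$$MISE_b=\Big\|\sum_jb_jB_j\Big\|^2+\frac{\int V}{n\sqrt{p_b}}+o\Big(\big(\textstyle\sum_jb_j\big)^2\Big)+o\Big(\frac1{n\sqrt{p_b}}\Big).$$

In particular, bandwidths of order $n^{-2/(d+4)}$ give such densities a MISE of order $n^{-4/(d+4)}$.

## 4 Bandwidth selection

With the normalization of BR, the criterion is

$$LSCV_b=\|\hat f_b\|^2-\frac2{n^2}\sum_{i\ne j}k_b(X_j,X_i).$$

Fix $0<\alpha_1<\alpha_2$ and let

$$I_n=\big[\alpha_1n^{-2/(d+4)},\ \alpha_2n^{-2/(d+4)}\big]^d.$$

**Theorem 2. Asymptotic optimality of LSCV**

*Let $d\ge1$ and $f\in L^2$. Then*

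$$\varepsilon_n:=\sup_{b,c\in I_n}\frac{|(LSCV_b-LSCV_c)-(MISE_b-MISE_c)|}{MISE_b+MISE_c}\longrightarrow0\quad\text{almost surely.}$$

*Consequently, if $H_n\subset I_n$, and $\hat b$ and $b_0$ minimize $LSCV_b$ and $MISE_b$ over $H_n$ respectively, then*

$$\frac{MISE_{\hat b}}{MISE_{b_0}}\longrightarrow1\quad\text{almost surely.}$$

**Remark 1.** Theorem 4 of BR is the second assertion under two further hypotheses: their condition (4), that $\#H_n\le An^\alpha$, and their integral condition (5). Their proof also uses a bias of order $O(b)$. Here $H_n$ may be all of $I_n$, and $f$ need not be smooth or bounded.

**Remark 2.** As in the proof of BR, $b_0$ belongs to $H_n$. If the unrestricted minimizer of the MISE lies in $H_n$, it may be taken as $b_0$. Like Section 4 of BR, we treat the ordinary gamma kernel.

## 5 Conclusion

For the product gamma kernel and bandwidths of order $n^{-2/(d+4)}$, the optimality of LSCV follows from a variance bound and analyticity in the bandwidth. It holds whenever the MISE is finite. The same approach may be useful for other kernels that depend analytically on the bandwidth. The modified gamma kernel is defined piecewise and would need an additional argument.

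## Appendix

We use the following form of the kernel. Put

$$\rho(z)=\frac{z^ze^{-z}}{\Gamma(z+1)},\qquad D(x,t)=t-x-x\log(t/x).$$

Direct substitution and the inequalities $1-1/y\le\log y\le y-1$ give

$$\kappa_{1/\lambda}(x,t)=\lambda\,\rho(\lambda x)\,e^{-\lambda D(x,t)},\qquad 0\le D(x,t)\le\frac{(x-t)^2}{t}. \tag{2}$$

With the principal branch and $\rho(0)=1$, the function $\rho$ is continuous and nonzero on $\operatorname{Re}z\ge0$, and holomorphic in the interior. Stirling's formula says that $\rho(z)\sqrt{2\pi z}\to1$ as $|z|\to\infty$ in this half-plane. Therefore

$$(1+|z|)^{-1/2}\lesssim|\rho(z)|\lesssim(1+|z|)^{-1/2},\qquad \operatorname{Re}z\ge0. \tag{3}$$

### Proof of Proposition 1

Since $k_b$ is a product and $\kappa_b(x,t)=b^{-1}\kappa_1(x/b,t/b)$, it suffices to prove the kernel bounds in (i) and (ii) for $d=1$ and $b=1$. The operator bounds then follow from Jensen's inequality $(Tu)^2\le T(u^2)$, with $T=K_b^r$ or $K_b^*$.

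(i) The function $\kappa_1(x,\cdot)$ is a probability density. Let $G_u$ be the gamma distribution function with shape $u$ and scale 1. Integration by parts gives the classical identity $\kappa_1(u,t)=G_u(t)-G_{u+1}(t)$. Thus, for $0\le y<z$,

$$\int_y^z\kappa_1(u,t)\,du=\int_y^{y+1}G_u(t)\,du-\int_z^{z+1}G_u(t)\,du\le1. \tag{4}$$

(ii) Let $e_s(x)=e^{-sx}$ for $s>0$. Since $\log(1+s)\ge s/(1+s)$,

$$K_1e_s(x)=(1+s)^{-x-1}\le(1+s)^{-1}e_{s/(1+s)}(x).$$

By induction, $K_1^re_s\le(1+rs)^{-1}e_{s/(1+rs)}\le(1+rs)^{-1}$.

By (2) and (3) we have $\kappa_1\lesssim1$, which is the case $r=1$. We also have

$$\kappa_1(y,t)\lesssim y^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e_s(y)\,ds.$$

Hence the kernel of $K_1^{r+1}$ satisfies

$$K_1^r[\kappa_1(\cdot,t)](x)\lesssim\int_0^\infty\frac{ds}{\sqrt s\,(1+rs)}=\frac{\pi}{\sqrt r}.$$

(iii) Choose $M$ with $P(X_1\in[1/M,M]^d)\ge1/2$. For $t\in[1/M,M]$ and $x\in[t,t+\sqrt{b_j}]$, (2) and (3) give $\kappa_{b_j}(x,t)\gtrsim b_j^{-1/2}$. So $\int\kappa_{b_j}(x,t)^2dx\gtrsim b_j^{-1/2}$. Multiply over $j$ and take expectations. ■

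### Proof of Theorem 1

This proof is not needed for Theorem 2. By (1) and $\|K_bf\|\le\|f\|$, it suffices to expand $\tau_b$ and $\beta_b$.

*Variance.* Let $\phi_y(z)=\sqrt y\,\kappa_1(y+z\sqrt y,y)$ for $z>-\sqrt y$, and $\phi_y(z)=0$ otherwise. In one dimension,

$$\sqrt{bt}\int\kappa_b(x,t)^2dx=\int\phi_{t/b}^2.$$

The functions $\phi_y$ are uniformly bounded, because (2) and (3) give

$$y\kappa_1(u,y)^2=(u+1)\kappa_1(u,y)\kappa_1(u+1,y)\lesssim1.$$

They have integral at most 1. By (2) and Stirling's formula, they converge pointwise to the standard normal density as $y\to\infty$. Scheffé's lemma gives convergence in $L^1$, and hence $\int\phi_y^2\to(2\sqrt\pi)^{-1}$. Dominated convergence, with a multiple of $V$ as the bound, yields $\sqrt{p_b}\,\tau_b\to\int V$.

*Bias.* First let $d=1$, so that $B_1=(xf)''/2$. Let $Z$ be gamma distributed with shape $x/b$ and scale $b$. It has mean $x$, variance $bx$ and density $(x/y)\kappa_b(x,y)$. Thus $K_bf(x)=E[Zf(Z)]/x$.

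Since $(xf)''$ exists everywhere and is locally integrable, Taylor's formula with integral remainder applies to $xf$. It gives

$$K_bf-f=b\,Q_bB_1, \tag{5}$$

where $Q_b$ is the integral operator with kernel

$$Q_b(x,t)=\frac2{bx}E\big[|Z-t|\,1\{t\text{ lies between }x\text{ and }Z\}\big].$$

We now show that $Q_b$ is a contraction of $L^2$, which also justifies Fubini's theorem in (5) for almost every $x$. First, $\int Q_b(x,t)\,dt=\operatorname{Var}(Z)/(bx)=1$. For the integral in $x$, we may scale to $b=1$, where

$$\frac12\int Q_1(x,t)\,dx=\int_t^\infty\Big(1-\frac ty\Big)\int_0^t\kappa_1(x,y)\,dx\,dy+\int_0^t\Big(\frac ty-1\Big)\int_t^\infty\kappa_1(x,y)\,dx\,dy.$$

By (4), the inner integrals are at most $\int_t^{t+1}(1-G_u(y))\,du$ and $\int_t^{t+1}G_u(y)\,du$ respectively. Since $\int_t^z(1-t/y)\,dy=D(t,z)$, the right side is at most

$$\int_t^{t+1}\!\!\int D(t,z)\,dG_u(z)\,du=\int_t^{t+1}\Big(u-t-t\frac{\Gamma'(u)}{\Gamma(u)}+t\log t\Big)du=\frac12.$$

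So $Q_b$ is a contraction, by Jensen's inequality.

For general $d$, let $K^{(j)}$ and $Q^{(j)}$ be the univariate operators acting on the $j$th variable with bandwidth $b_j$. Their kernels are probability densities with second moments about $x_j$ equal to $b_jx_j+2b_j^2$ and $b_jx_j/2+b_j^2$. If $T$ is either operator and $u$ is continuous with compact support, then $Tu\to u$ pointwise and boundedly. Hence

$$\|Tu-u\|^2\le2\langle u-Tu,u\rangle\to0.$$

By density, $Tu\to u$ in $L^2$ for every $u\in L^2$. Telescoping, and applying (5) on almost every coordinate line, we obtain in $L^2$

$$K_bf-f=\sum_jb_jK^{(1)}\cdots K^{(j-1)}Q^{(j)}B_j=\sum_jb_jB_j+o\Big(\sum_jb_j\Big).$$

Taking squared norms completes the proof. ■

### Proof of Theorem 2

For a bounded measurable symmetric function $q$, put

$$U_n(q)=\frac1{n(n-1)}\sum_{i\ne j}q(X_i,X_j),\qquad \bar U_n(q)=U_n(q)-Eq(X_1,X_2).$$

Expanding $\|\hat f_b\|^2$ shows that $LSCV_b=U_n(q_{n,b})$, where

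$$q_{n,b}=\Big(1-\frac1n\Big)w_b+\frac1na_b,$$

$$w_b(s,t)=A_b(s,t)-k_b(s,t)-k_b(t,s),\qquad a_b(s,t)=\tfrac12\{A_b(s,s)+A_b(t,t)\}.$$

Taking expectations and using (1),

$$E\,LSCV_b=MISE_b-\|f\|^2+\frac2n\langle K_bf,f\rangle. \tag{6}$$

Let $m$ be a large power of 2. We treat all $n\in[m,2m]$ together. Put

$$h=m^{-2/(d+4)},\qquad N=h^{-d/2}=mh^2,\qquad J=[\alpha_1h/2,\ \alpha_2h]^d,\qquad R_b=\beta_b^2+\frac{\tau_b}m.$$

Then $I_n\subset J$. For $b\in J$ we have $p_b^{-1/2}\lesssim N\lesssim\tau_b$ by Proposition 1(iii). In particular $\tau_b\ge2\|f\|^2$ for large $m$, and (1) gives

$$h^2\lesssim R_b\le4\,MISE_b. \tag{7}$$

Let $\sigma(q)$ be the standard deviation of $U_m(q)$. It is a seminorm, and $\sigma(q)\le\sup|q|$. We use two textbook facts about U-statistics (Serfling, 1980, Chapter 5). First, the variance formula of Hoeffding (1948) gives

$$\sigma(q)^2\le\frac4mEg(X_1)^2+\frac4{m^2}Eq(X_1,X_2)^2,\qquad\text{where } g(s)=Eq(s,X_2). \tag{8}$$

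Second, $(\bar U_n(q))_{n\ge2}$ is a reverse martingale, so Doob's $L^2$ inequality gives

$$E\sup_{n\ge m}\bar U_n(q)^2\le4\sigma(q)^2. \tag{9}$$

**Lemma 1.** *For $b,c\in J$ and $n\in[m,2m]$,*

$$\sigma(q_{n,b}-q_{n,c})\lesssim h^{1/10}(R_b+R_c).$$

*Proof.* Put $R=R_b+R_c$. Then $\beta_b,\beta_c,h\lesssim R^{1/2}$ and $\tau_b,\tau_c\le mR$. Let $S$ be the largest of the supremum norms of $K_bf$, $K_b^*f$, $K_cf$ and $K_c^*f$. We claim that

$$S\lesssim h^{1/5}mR. \tag{10}$$

For bounded $f$ this is immediate, since $S\le\|f\|_\infty$ and $mR\gtrsim h^{-d/2}$. In general, write $f=K_b^rf+(f-K_b^rf)$. By telescoping, $\|f-K_b^rf\|\le r\beta_b$. Apply $K_b$ or $K_b^*$ to both pieces, and do the same for $c$. Proposition 1(i) and (ii) give

$$S\lesssim N\big(r^{-1/4}+rR^{1/2}\big)\lesssim mR\,\big(r^{-1/4}+rh\big).$$

The choice $r=\lceil h^{-4/5}\rceil$ proves (10).

Splitting $f=K_bf+(f-K_bf)$ shows that, for every function $u\ge0$,

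$$\int uf\le S\int u+R^{1/2}\|u\|. \tag{11}$$

We use this to bound both terms of (8) for $q=w_b-w_c$.

For the first term, with $I$ the identity operator,

$$Ew_b(\cdot,X_2)=K_b^*K_bf-K_bf-K_b^*f=(I-K_b^*)(I-K_b)f-f.$$

The final $-f$ cancels in the difference between $b$ and $c$. Hence $\|g\|\le2\beta_b+2\beta_c\lesssim R^{1/2}$, while $\|g\|_\infty\le6S$. By (11),

$$Eg(X_1)^2\le S\|g\|^2+R^{1/2}\|g\|_\infty\|g\|\lesssim SR.$$

For the second term, put $v(x)=Ek_b(x,X_2)^2$. Then $\int v=\tau_b\le mR$. Also $v\lesssim N^2K_bf$, so $\|v\|\lesssim N^2$. By (11),

$$Ek_b(X_1,X_2)^2=\int vf\lesssim SmR+N^2R^{1/2}.$$

The Cauchy–Schwarz inequality and Proposition 1(i) give $A_b(s,t)^2\le\int k_b(x,s)k_b(x,t)^2dx$. Therefore

$$EA_b(X_1,X_2)^2\le\int v\,K_bf\le SmR.$$

The same bounds hold for $c$. By (8) and (10),

$$\sigma(w_b-w_c)^2\lesssim\frac{SR}m+h^4R^{1/2}\lesssim h^{1/5}R^2.$$

Finally, $U_m(a_b)$ is the average of the $m$ independent variables $A_b(X_i,X_i)$, which are $\lesssim N^2$ and have mean $\tau_b$. So

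$$\sigma(a_b/n)^2\lesssim N^2\tau_b/m^3\le h^4R\lesssim h^2R^2,$$

and likewise for $c$. ■

**Lemma 2.** *There is a linear space $\mathcal E$ of bounded measurable symmetric functions, of dimension $\lesssim(\log m)^d$, such that every $q_{n,b}$ with $b\in J$ and $n\in[m,2m]$ is within $1/m$ of an element of $\mathcal E$ in the supremum norm.*

*Proof.* Let $\lambda_0=1/(2\alpha_2h)$, and let $\Delta$ be the open complex disc with diameter $(\lambda_0,\,4/(\alpha_1h))$. For $\lambda\in\Delta$ we have $\lambda_0\le\operatorname{Re}\lambda\le|\lambda|\lesssim\lambda_0$. Formula (2) extends $\kappa_{1/\lambda}(x,t)$ holomorphically to $\lambda\in\Delta$. By (3) and $D\ge0$,

$$|\kappa_{1/\lambda}(x,t)|\lesssim\kappa_{1/\lambda_0}(x,t)\lesssim h^{-1}.$$

The middle expression has integral at most 1 in $x$, so the integral defining $A_b$ is dominated. Thus $w_b(s,t)$ and $a_b(s,t)$ are holomorphic functions of $(1/b_1,\dots,1/b_d)\in\Delta^d$, of modulus $\lesssim h^{-d}$ uniformly in $s,t$.

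Translate and rescale $\Delta^d$ to the unit polydisc, with coordinate $z$, and expand both functions in powers $z^\nu$. The coefficients are real, measurable, symmetric functions of $(s,t)$. By Cauchy's estimates, their moduli are $\lesssim h^{-d}$.

Bandwidths in $J$ correspond to real $z$ with $\max_j|z_j|\le\theta$, where $\theta<1$ depends only on $\alpha_1,\alpha_2$. Keeping the terms with all $\nu_j<L$ therefore leaves an error $\lesssim h^{-d}\theta^L$. This is at most $1/m$ for some $L\lesssim\log m$. Let $\mathcal E$ be the span of the $2L^d$ retained coefficients. Since $q_{n,b}$ is a convex combination of $w_b$ and $a_b$, the lemma follows. ■

**Lemma 3.** *There is a random variable $\xi_m\ge0$ with $E\xi_m^2\le4\dim\mathcal E$ such that, almost surely,*

$$|\bar U_n(q)|\le\xi_m\,\sigma(q)\qquad\text{for all }q\in\mathcal E\text{ and }n\ge m.$$

*Proof.* Choose a basis $(\psi_i)$ of $\mathcal E$ that diagonalizes the quadratic form $\sigma^2$, with $\sigma(\psi_i)\in\{0,1\}$. Put

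$$\xi_m^2=\sum_i\sup_{n\ge m}\bar U_n(\psi_i)^2.$$

By (9), $E\xi_m^2\le4\dim\mathcal E$, and the terms with $\sigma(\psi_i)=0$ vanish almost surely. For $q=\sum\gamma_i\psi_i$, the sum of $\gamma_i^2$ over the other indices equals $\sigma(q)^2$. The Cauchy–Schwarz inequality gives the claim. ■

We now finish the proof. Let $n\in[m,2m]$, $b,c\in I_n$ and $q=q_{n,b}-q_{n,c}$. By Lemma 2, $q$ is within $2/m$ of an element of $\mathcal E$. Lemma 3 then gives, almost surely and simultaneously for all such $n,b,c$,

$$|\bar U_n(q)|\le\xi_m\Big(\sigma(q)+\frac2m\Big)+\frac4m.$$

By (6), the numerator in the definition of $\varepsilon_n$ is at most $|\bar U_n(q)|+4\|f\|^2/m$. By (7), $1/m\le h^{5/2}\lesssim h^{1/2}R_b$. Lemma 1 and (7) now yield

$$\max_{m\le n\le2m}\varepsilon_n\lesssim(1+\xi_m)\,h^{1/10}.$$

For $m=2^\ell$, the right side has second moment $\lesssim\ell^d\,2^{-2\ell/(5(d+4))}$, which is summable in $\ell$. Hence $\varepsilon_n\to0$ almost surely.

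Finally, $LSCV_{\hat b}\le LSCV_{b_0}$ implies

$$0\le MISE_{\hat b}-MISE_{b_0}\le\varepsilon_n\,(MISE_{\hat b}+MISE_{b_0}).$$

Once $\varepsilon_n<1$, the ratio $MISE_{\hat b}/MISE_{b_0}$ lies between $1$ and $(1+\varepsilon_n)/(1-\varepsilon_n)$. It therefore tends to 1 almost surely. ■
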